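# Samples Beat Second Price Slowly: Tight Bounds for I.I.D. Regular Bidders

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller offers one item to $n\ge2$ bidders whose values are drawn i.i.d. from an unknown regular distribution. The second price auction guarantees a $1-1/n$ fraction of the optimal revenue, and using one sample from the distribution as a reserve raises this to $1-1/(n+1)$. Measured by this ratio, the first sample does as much as one more bidder. We ask what further samples do.

Write the best guarantee of any truthful auction with $m\ge1$ samples as $1-1/(n+W)$. We determine $W$ up to absolute constant factors for all $n$ and $m$. It is $\Theta(1)$ for $m\le n^{0.99}$, $\Theta(\log^2n)$ for $m=n$, $\Theta(\sqrt n\log^2n)$ for $m=n^2$, and $\Theta(m^{1/3})$ for $m\ge n^3$. In particular, halving the worst case loss of second price takes $\Theta(n^3)$ samples. Second price auctions with reserves computed from the samples attain these bounds. The matching impossibility results hold even for Bayesian incentive compatible auctions.

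## 1 Introduction

When $n$ bidders draw their values independently from one regular distribution, a seller maximizes revenue by running a second price auction (SPA) with the monopoly reserve (Myerson, 1981). A seller who does not know the distribution can drop the reserve and keep a $1-1/n$ fraction of that revenue (Bulow and Klemperer, 1996).

Fu, Immorlica, Lucier and Strack (2015) showed that this guarantee is not the best possible: randomly inflating the second price improves it for every $n$. They also recall that a seller who holds one sample can use it as a reserve and guarantee $1-1/(n+1)$ (Dhangwatnotai, Roughgarden and Yan, 2015). The formulas $1-1/n$ and $1-1/(n+1)$ suggest that a sample counts as a bidder. Does a second sample count as another one? What do $n$ samples add?

Let $\beta(n,m)$ be the best worst case fraction of the optimal revenue that a truthful auction with $m$ samples can earn. Define $W(n,m)$ by
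$$\beta(n,m)=1-\frac1{n+W(n,m)}.$$
So $W$ is the number of bidders one would have to add to the Bulow–Klemperer formula to obtain the same ratio. This compares ratios, each against the optimum of its own market, and not absolute revenues.

**Theorem 1.** *For $n\ge2$ i.i.d. regular bidders and $m\ge1$ samples, $W(n,m)=\Theta(\Phi(n,m))$ with absolute implied constants, where*
$$\Phi(n,m)=\begin{cases}\left(\dfrac{\ln n}{\ln(1+n/m)}\right)^2,& m\le n,\\[3mm] \sqrt{\dfrac mn}\left(1+\ln\dfrac{n^3}m\right)^2,& n<m\le n^3,\\[3mm] m^{1/3},& m>n^3.\end{cases}$$

Thus $n^{0.99}$ samples add only a constant factor more than the first one does, and $n$ samples add $\Theta(\log^2n)$. The growth of $W$ requires looking at the magnitudes of the samples. An auction that only compares bids and samples with one another never exceeds $1-1/(n+1)$, however many samples it has (Proposition 1).

To see where $\Phi$ comes from, consider $F_0(v)=v/(1+v)$, on which second price is at its worst. Here every virtual value is $-1$ and the optimal revenue is $n$. Withholding the item with probability $p$ therefore improves the ratio by $p/n$. On distributions that resemble $F_0$, however, the rejected bid may have a large positive virtual value, and the seller can afford to lose only a $1/n$ fraction of the optimum. To withhold with probability about $W/n$, she needs evidence that the rejected virtual value is at most about $1/W$ times the optimum.

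Since she will act only rarely, she can wait for unusually strong evidence. Take $m=n$. Our auction uses a reserve with $\Theta(\log n)$ samples above it, so the reserve is typically only a $1/\log n$ fraction of the optimal revenue. It imposes this reserve only when the samples suggest a revenue curve that is falling steeply. This is a rare event even under $F_0$, and it keeps the relevant virtual value to about a $1/\log n$ fraction of the reserve. The two factors multiply. A two-parameter family of perturbations of $F_0$ shows that no other evidence does better by more than a constant factor.

Our constants are very large, and we have not tried to improve them. The theorem determines orders of growth and does not give useful numbers for small markets.

### Related Literature

The closest work is that of Fu et al. (2015). Like them, we mix second price with a rare deviation, and we separate the distributions on which second price has room to spare from those on which the deviation gains. For two bidders and no samples, their bound was improved by Allouah and Besbes (2020). Hartline, Johnsen and Li (2025) find the optimum among two-bidder auctions that sell only to a highest bidder, and report an improvement outside that class due to Anunrojwong. Pricing for one buyer from a few samples is studied by Babaioff et al. (2018), Daskalakis and Zampetakis (2020), and Allouah, Bahamou and Besbes (2022). Babaioff, Feng and Luo (2026) give recent results on adding real bidders.

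With many samples, Dhangwatnotai et al. (2015) obtain a loss of $\tilde O(m^{-1/3})$ using a guarded empirical reserve. Huang, Mansour and Roughgarden (2018) prove a lower bound of $\Omega(m^{-1/3})$ for one buyer. Cole and Roughgarden (2014), Guo, Huang and Zhang (2019), and Jin, Lu and Xiao (2019) treat non-identical bidders. The last line of Theorem 1 is the rate these works lead one to expect, and we include it for completeness.

Our contribution is the range $m\le n^3$, where those learning guarantees do not improve on second price. We know of no earlier bound in this range showing that $W$ grows, or locating its order. Our impossibility proof uses a change of measure, as sample complexity lower bounds do, but applies it to rare events. Our test uses ratios of upper order statistics, an idea from tail index estimation (Hill, 1975).

## 2 Preliminaries

**Auctions with Samples.** The $n\ge2$ values and $m\ge1$ samples are independent draws from a distribution $F$ on $[0,\infty)$, which has a positive density on an interval. Put $N=n+m$. An auction maps bids and samples to allocation probabilities $x_i$, with $\sum_ix_i\le1$, and to payments. We write $\omega=1-\sum_ix_i$ for the probability that it withholds the item.

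An auction is *truthful* if it is dominant strategy incentive compatible and individually rational for every vector of samples. Let $\mathrm{Rev}$ be its expected revenue, and let $\mathrm{OPT}$ be the supremum of the revenues available to a seller who knows $F$. The auction *guarantees* $\alpha$ if $\mathrm{Rev}\ge\alpha\,\mathrm{OPT}$ for every regular $F$. The supremum of these guarantees over truthful auctions is $\beta(n,m)$. Samples can be ignored, so $W$ is nondecreasing in $m$.

**Revenue Curves.** Let $v(q)=F^{-1}(1-q)$ be the value at quantile $q$. The revenue curve is $R(q)=qv(q)$, with $R(0)=\lim_{q\downarrow0}R(q)$. Regularity means that $R$ is concave. Its right derivative $\varphi(q)$ is the virtual value, and $q_*\in[0,1]$ denotes a maximizer of $R$. Let $q_i$ be the quantile of bidder $i$, and let $Q=\min_iq_i$. We write $\varphi^\pm=\max(\pm\varphi,0)$.

We use the revenue formula of Myerson (1981), in the form of Bulow and Roberts (1989). Every auction that is Bayesian incentive compatible and interim individually rational under $F$ satisfies
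$$\mathrm{Rev}\le nR(0)+\mathbf E\Big[\sum_ix_i\varphi(q_i)\Big].\tag{1}$$
Equality holds for a second price auction whose reserve is determined by samples and coins. The term $nR(0)$ accounts for heavy tails: a posted price at quantile $r$ earns $R(0)+\int_0^r\varphi$, and an interim allocation rule is a mixture of posted prices. Consequently
$$\mathrm{OPT}=nR(0)+\mathbf E[\varphi(Q)^+],\qquad \mathrm{OPT}-\mathrm{Rev}\ge\mathbf E[\omega\,\varphi(Q)^+].\tag{2}$$
Offering $v(q)$ to the bidders in turn, and using $(1-q)^n\le1/(1+nq)$, gives
$$\mathrm{OPT}\ge R(q)\sum_{i=0}^{n-1}(1-q)^i,\qquad v(q)\le\mathrm{OPT}\Big(1+\frac1{nq}\Big).\tag{3}$$

**Second Price with No Sample or One Sample.** Without a reserve, second price earns $\mathrm{SPA}=\mathrm{OPT}-\mathbf E[\varphi(Q)^-]$. For $q_*\le r<1$,
$$\mathbf E\big[\varphi(Q)^-\mathbf 1_{Q>r}\big]=\int_r^1(-\varphi(q))\,n(1-q)^{n-1}\,dq\le R(r)(1-r)^{n-1}.\tag{4}$$
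This is Chebyshev's integral inequality, since the first factor increases and the second decreases. The case $r=q_*$ appears in Fu et al. (2015).

If a sample with quantile $q'$ is the reserve, the revenue is
$$nR(0)+\tfrac n{n+1}\mathbf E\big[\max\{\varphi(Q),\varphi(q')\}\big].$$
Since $\mathbf E[\varphi(q')]\ge-R(0)$, Jensen's inequality bounds the expectation below by $\mathbf E[\varphi(Q)^+]-R(0)$. The revenue is therefore at least $\frac n{n+1}\mathrm{OPT}$. This recovers the known bound $W\ge1$.

We will use the abbreviations
$$\kappa=\frac{\ln n}{\ln(1+n/m)},\qquad \mu=\frac mn,\qquad L=1+\ln\frac{n^3}m.$$

## 3 Tested Reserve Auction

Sort the samples as $s_1\ge\dots\ge s_m$, and set $I=\lceil28N/n\rceil$.

**Definition 1.** Let $J$ be an integer with $I<J\le m/4$, let $w\in(0,1]$, and let $a\in[0,1]$. The *$(J,w,a)$-tested reserve auction* checks whether
$$s_J\ge(1+e^w)\,s_{2J}\qquad\text{and}\qquad I\,s_I\ge J\,s_{2J}.$$
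If both hold, then with probability $a$ it runs second price with reserve $s_{2J}$. In all other cases it runs second price without a reserve.

The reserve does not depend on the bids, so the auction is truthful. The first condition asks that the empirical revenue $js_j$ fall between ranks $J$ and $2J$. The second ensures that the reserve is small compared with the optimal revenue. This auction is the main ingredient of the following theorem.

**Theorem 2.** *For all $n\ge2$ and $m\ge1$, $W(n,m)=\Omega(\Phi(n,m))$.*

We start by measuring how much room second price leaves. Put
$$B=\mathrm{OPT}/n,\qquad \sigma=\mathrm{SPA}-(1-1/n)\mathrm{OPT}=B-\mathbf E[\varphi(Q)^-].$$

**Lemma 1.** *If $\varphi(1/n)>-B/10$, then $\sigma\ge B/10$. Otherwise $q_*\le1/n$ and*
$$\sigma\ge\frac n{2e}\int_0^{1/n}q\,\varphi(q)^+\,dq.$$

*Proof.* In the first case, the event $Q\le1/n$ contributes at most $B/10$ to $\mathbf E[\varphi(Q)^-]$. Let $r=\max\{q_*,1/n\}$. If $r=1$, there is no other contribution. Otherwise (3) and (4) bound the rest by
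$$R(r)(1-r)^{n-1}\le\frac{nB}{\sum_{i=0}^{n-1}(1-r)^{-i}}\le\frac B{1+(n-1)r/2}\le\frac{4B}5.$$

In the second case $\varphi(1/n)<0$, so $q_*\le1/n$. We have $B=R(0)+\int_0^{q_*}\varphi(q)(1-q)^{n-1}dq$ and $R(q_*)=R(0)+\int_0^{q_*}\varphi$. Applying (4) at $r=q_*$ gives
$$\sigma\ge\int_0^{q_*}\varphi(q)\big[(1-q)^{n-1}-(1-q_*)^{n-1}\big]dq\ge\frac{n-1}e\int_0^{q_*}\varphi(q)(q_*-q)\,dq.$$
Because $\varphi$ is nonincreasing, the last integral is at least $\int_0^{q_*}q\varphi(q)\,dq$. ∎

To analyze the test, we pool bids and samples. Let $U_1<\dots<U_N$ be all $N$ quantiles, and let $V_j=v(U_j)$. The reserve $s_{2J}$ exceeds every bid exactly when the $2J$ highest draws are all samples. Call this event $A$. It is independent of $(U_1,\dots,U_N)$, and since $2J\le m/2$,
$$\pi:=\Pr[A]=\prod_{i=0}^{2J-1}\frac{m-i}{N-i}\ge(1+2n/m)^{-2J}.\tag{5}$$

Put $\tau=e^w<3$. Let $T$ be the event that $V_J\ge(1+\tau)V_{2J}$ and $IV_I\ge JV_{2J}$. On $A$, the test passes exactly when $T$ holds, and $\varphi(Q)\le\varphi(U_{2J})$. Writing $U=U_{2J}$, the equality case of (1) gives
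$$\mathrm{Rev}-\mathrm{SPA}=-a\,\mathbf E[\varphi(Q)\mathbf 1_A\mathbf 1_T]\ge-a\pi\,\mathbf E[\varphi(U)\mathbf 1_T].\tag{6}$$

Uniform order statistics can be represented as $U_j=\Gamma_j/\Gamma_{N+1}$, where $\Gamma_j$ is the $j$th partial sum of independent standard exponentials. It follows that
$$Y=\frac{U_I}{U_J},\qquad X=\frac{U_{2J}}{U_J}-1,\qquad U$$
are independent. Here $Y\sim\mathrm{Beta}(I,J-I)$ and $U\sim\mathrm{Beta}(2J,N-2J+1)$, while $X$ is a ratio of two independent $\mathrm{Gamma}(J)$ variables. Note that $U_I=YU/(1+X)$. Define
$$S=\Pr[X\ge\tau],\qquad b=J\tanh(w/2)\in[Jw/3,\,Jw/2].$$

**Lemma 2.** *We have $S\ge\frac1{2e}e^{-Jw^2/2}$. For every $\lambda\ge1$, $\Pr[X\ge\lambda\tau]\le\lambda^{-b}S$.*

The proof is in Appendix A. The next lemma bounds the revenue lost by withholding the item at a positive virtual value.

**Lemma 3.** *Suppose $b\ge2$. Then $\Pr[T\mid U=q]\le S$ whenever $\varphi(q)>0$, and*
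$$\mathbf E[\varphi(U)^+\mathbf 1_T]\le\frac{2I}{Jb}\,S\cdot\mathrm{OPT}.$$

*Proof.* Condition on $U=q$ with $\varphi(q)>0$, and set $\varepsilon=\varphi(q)/v(q)$. Concavity and the absence of atoms give $\varepsilon<1$. Concavity also gives $R(U_J)\le R(q)-\varphi(q)(q-U_J)$. Dividing by $U_J$,
$$V_J\le V_{2J}\big(1+(1-\varepsilon)X\big).$$
Thus $T$ implies $X\ge\lambda\tau$ with $\lambda=1/(1-\varepsilon)$, which proves the first claim.

On $T$, the second condition of the test and (3) yield
$$\varphi(q)=\varepsilon V_{2J}\le\varepsilon\frac IJV_I\le\varepsilon\frac IJ\,\mathrm{OPT}\Big(1+\frac{1+X}{nYq}\Big).$$
By Lemma 2, $\Pr[X\ge\lambda\tau]\le\lambda^{1-b}S$. Using $1+X\le2X$ and integrating the tail bound in that lemma,
$$\mathbf E\big[(1+X)\mathbf 1_{X\ge\lambda\tau}\big]\le2\tau S\Big(\lambda^{1-b}+\int_\lambda^\infty t^{-b}dt\Big)\le12\lambda^{1-b}S.$$
Moreover $\varepsilon\lambda^{1-b}=\varepsilon(1-\varepsilon)^{b-1}\le1/b$. Averaging over $q$, we obtain
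$$\mathbf E[\varphi(U)^+\mathbf 1_T]\le\frac I{Jb}\,S\cdot\mathrm{OPT}\Big(1+\frac{12}n\mathbf E[1/Y]\,\mathbf E[1/U]\Big).$$
Finally,
$$\frac1n\mathbf E[1/Y]\,\mathbf E[1/U]=\frac1n\cdot\frac{J-1}{I-1}\cdot\frac N{2J-1}\le\frac1{54}.\qquad∎$$

We next show that the test produces a gain in the second case of Lemma 1.

**Lemma 4.** *If $b\ge2$ and $\varphi(1/n)\le-B/10$, then $\mathbf E[\varphi(U)^-\mathbf 1_T]\ge SB/20$.*

*Proof.* Consider the three independent events
$$\tau\le X\le2\tau,\qquad \frac I{2J}\le Y\le\frac{3I}{2J},\qquad U\ge\frac J{N+1}.$$
The first has probability at least $3S/4$ by Lemma 2. We have $\mathbf EY=I/J$ and $\operatorname{Var}Y\le I/J^2$, so the second fails with probability at most $4/I\le1/7$. We have $\mathbf EU=2J/(N+1)$ and $\operatorname{Var}U\le2J/(N+1)^2$, so the third fails with probability at most $2/J\le1/14$. All three therefore hold with probability at least $S/2$.

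When they hold, $U_I\ge I/(14(N+1))\ge1/n$. Hence $R$ is nonincreasing on $[U_I,1]$, and
$$\frac{V_J}{V_{2J}}\ge1+X\ge1+\tau,\qquad \frac{V_I}{V_{2J}}\ge\frac{1+X}Y\ge\frac JI.$$
So $T$ holds, and $\varphi(U)\le\varphi(1/n)\le-B/10$. ∎

These estimates combine into a guarantee for all regular distributions.

**Lemma 5.** *Let $p=Jb/(40In)$. Suppose that $b\ge2$ and*
$$p\le\frac1{2e}(1+2n/m)^{-2J}e^{-Jw^2/2}.\tag{7}$$
*With $a=p/(\pi S)$, the tested reserve auction guarantees $1-\frac1n+\frac p{20n}$. In particular, $W\ge J^2w/(2400I)$.*

*Proof.* By (5), (7) and Lemma 2, $a\le1$. By (6),
$$\mathrm{Rev}-\Big(1-\frac1n\Big)\mathrm{OPT}\ge\sigma-\frac pS\mathbf E[\varphi(U)^+\mathbf 1_T]+\frac pS\mathbf E[\varphi(U)^-\mathbf 1_T].\tag{8}$$
If $\varphi(1/n)>-B/10$, Lemmas 1 and 3 show that this is at least $B/10-B/20\ge pB/20$.

Otherwise $\varphi^+$ vanishes on $[1/n,1)$. The first claim of Lemma 3 bounds the subtracted term in (8) by $p\int_0^{1/n}\varphi(q)^+f_U(q)\,dq$, where $f_U$ is the density of $U$. For $q\le1/n$,
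$$f_U(q)\le\frac{N^{2J}q^{2J-1}}{(2J-1)!}\le2J\,n^2q\Big(\frac{eN}{2Jn}\Big)^{2J}\le2J\,n^2q\,20^{-2J},$$
because $J\ge28N/n$. Since $pn\le J^2$, we get $pf_U(q)\le2J^320^{-2J}nq\le nq/(2e)$. By Lemma 1, the subtracted term is at most $\sigma$. Lemma 4 then shows that (8) is at least $pB/20$.

In both cases the guarantee follows. It implies $W\ge np/20=Jb/(800I)\ge J^2w/(2400I)$. ∎

For very large $m$ we use the guarded empirical reserve of Dhangwatnotai et al. (2015). Appendix A gives a short analysis without logarithmic factors.

**Lemma 6.** *For all $n\ge2$ and $m\ge1$, $\beta(n,m)\ge1-11m^{-1/3}$.*

*Proof of Theorem 2.* Suppose first that $m\le n$, so $I\le56$. If $\kappa<600$, the bound $W\ge1$ suffices. Otherwise take $J=\lfloor\kappa/10\rfloor$ and $w=1$. Then $J>I$ and $b\ge2$. Also $\kappa\ge2$ implies $m\ge\sqrt n$, so $J\le\ln n/(10\ln2)\le m/4$. Finally,
$$(1+2n/m)^{-2J}e^{-J/2}\ge(1+n/m)^{-5J}\ge n^{-1/2},\qquad p\le\frac{(\ln n)^2}{2240\,n}\le\frac{n^{-1/2}}{2e}.$$
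So (7) holds, and Lemma 5 gives $W=\Omega(\kappa^2)$.

Next suppose that $n\le m\le n^3$ and $L\ge1200$. Take $J=\lfloor\mu L/20\rfloor$ and $w=\mu^{-1/2}$. Then $28\mu\le I\le57\mu<J$ and $b\ge2$. Since $L\le1+2\ln n\le5n$, we also have $J\le m/4$. The right side of (7) is at least
$$\frac1{2e}e^{-4.5J/\mu}\ge\frac1{2e}e^{-L/4}.$$
Using $\sqrt\mu/n=e^{(1-L)/2}$ and $L^2e^{-L/4}\le9$, the left side satisfies
$$p\le10^{-5}\,\frac{\sqrt\mu\,L^2}n=10^{-5}L^2e^{(1-L)/2}\le\frac1{2e}e^{-L/4}.$$
Lemma 5 gives $W=\Omega(\sqrt\mu L^2)$.

In all remaining cases $m>m':=\lfloor e^{-1199}n^3\rfloor$, and we claim that $W=\Omega(n)$. If $m'\ge n$, apply the preceding paragraph with $m'$ samples. If $m'<n$, then $n$ is bounded by an absolute constant and $W\ge1$ suffices. The claim settles the cases with $m\le n^3$ and $L<1200$, where $\Phi=O(n)$. For $m>n^3$, it combines with Lemma 6 to give $W=\Omega(n+W)=\Omega(m^{1/3})$. ∎

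## 4 Limits of Auctions with Samples

We now prove the matching impossibility results, which need only Bayesian incentive compatibility.

Let $F_0(v)=v/(1+v)$, and describe each value by $u=1/(1+v)$. Under $F_0$ this coordinate is the quantile, so it is uniform. In this section $Q$ is the smallest coordinate among the bidders. The subscript $0$ refers to probabilities and expectations under $F_0$.

**Definition 2.** For $c,\eta\in(0,1/2]$, the *$(c,\eta)$-perturbation* of $F_0$ is the distribution under which $u$ has density
$$g(u)=\frac1{1-\eta c}\left(\frac{1-\eta}{1-\eta\min\{u/c,1\}}\right)^2,\qquad 0<u\le1.$$
The likelihood ratio of the samples is $\Lambda=\prod_{j=1}^mg(u_j)$, where $u_j$ is the coordinate of sample $j$.

**Theorem 3.** *Suppose an auction is Bayesian incentive compatible and interim individually rational under every regular distribution, and guarantees $1-\ell$ with $0<\ell\le1/n$. Then:*

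1. *$\ell\ge\min\{1/(32n),\ m^{-1/3}/4224\}$;*
2. *if $m\le n$, then $1-n\ell\le257\lceil\kappa\rceil^2/n$;*
3. *if $n\le m\le n^3$, then $1-n\ell\le1050\sqrt\mu\,L^2/n$.*

Fix such an auction. Under $F_0$ we have $R(q)=1-q$, $\varphi=-1$ and $\mathrm{OPT}=n$. By (1), the auction must sometimes withhold the item:
$$\mathbf E_0[\omega]\ge1-n\ell.\tag{9}$$
Each perturbation limits how often it can do so when the highest bid lies in a given range. Let $E_c$ be the event $c<Q\le2c$.

**Lemma 7.** *If $\eta\ge8c$, then*
$$(1-\eta c)^{-n}\,\mathbf E_0[\Lambda\,\omega\,\mathbf 1_{E_c}]\le8n\ell c/\eta.$$
*For all $c,\eta\in(0,1/2]$, the left side is at most $8c/\eta$.*

*Proof.* The integral of $g$ from $0$ to $u$ is
$$G(u)=\frac{(1-\eta)^2u}{(1-\eta c)(1-\eta u/c)}\quad(u\le c),\qquad G(u)=\frac{u-\eta c}{1-\eta c}\quad(u\ge c).$$
In particular $G(1)=1$. The price $1/u-1$ is accepted with probability $G(u)$, and the density of values there is $u^2g(u)$. The virtual value is therefore
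$$\frac1u-1-\frac{G(u)}{u^2g(u)}=\frac{\eta c}{\max\{u,c\}^2}-1.$$
This is nondecreasing in the value, so the perturbation is regular. Since $g$ is nondecreasing, $G(u)\le u$. Every posted price thus earns at most $1$, and $\mathrm{OPT}\le n$.

On $E_c$, each bid has likelihood ratio $(1-\eta c)^{-1}$. The left side in the lemma is therefore the expectation of $\omega\mathbf 1_{E_c}$ under the perturbation. If $\eta\ge8c$, the highest virtual value on $E_c$ is at least $\eta/(4c)-1\ge\eta/(8c)$. The first claim now follows from (2) and $\mathrm{OPT}-\mathrm{Rev}\le n\ell$. For the second, use $n\ell\le1$ when $\eta\ge8c$. When $\eta<8c$, the expectation is at most $1<8c/\eta$. ∎

The auction could concentrate its withholding on rare samples that rule out a perturbation. The next lemma, proved in Appendix B, shows how rare these are.

**Lemma 8.** *If $\theta\ge1$ and $\eta\le1/(12\theta)$, then*
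$$\Pr\nolimits_0[\Lambda<1/e]\le\exp(-\theta+10\theta^2\eta^2cm).$$

*Proof of Theorem 3.* **Part 1.** Suppose $\ell\le1/(32n)$, and put $c=8\ell$. Then
$$\Pr\nolimits_0[E_c]=(1-c)^n-(1-2c)^n\ge nc(1-2c)^{n-1}\ge4n\ell.$$
Take $\eta=\min\{1/24,(40cm)^{-1/2}\}$. Lemma 8 with $\theta=2$ gives $\Pr_0[\Lambda\ge1/e]\ge1/2$. The samples are independent of the bids, so $E_c$ and $\Lambda\ge1/e$ hold together with probability at least $2n\ell$.

By (9), the total probability of a sale is at most $n\ell$. Hence $\mathbf E_0[\Lambda\omega\mathbf 1_{E_c}]\ge n\ell/e$. By Lemma 7, either $\eta<8c$ or $\eta\le8ec$. In both cases $\eta\le176\ell$. According to which term defines $\eta$, we get $\ell\ge1/4224$ or $\ell^3\ge1/(320\cdot176^2m)$. Either implies $\ell\ge m^{-1/3}/4224$.

**Part 2.** Put $k=\lceil\kappa\rceil$ and $\eta=1/(2k)$. Let $Z$ be the number of samples above the highest bid. Then
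$$\Pr\nolimits_0[Z\ge k]\le(m/N)^k\le1/n.$$
On $E_c\cap\{Z<k\}$, fewer than $k$ samples have coordinate below $c$. Each of these contributes at least $(1-\eta)^2$ to $\Lambda$, and every other sample contributes at least $1$. So $\Lambda\ge(1-\eta)^{2k}\ge1/4$. Since $(1-\eta c)^{-n}\ge e^{\eta cn}$, Lemma 7 gives
$$\mathbf E_0[\omega\,\mathbf 1_{E_c}\mathbf 1_{Z<k}]\le64k\,c\,e^{-cn/(2k)}.$$
The events $E_c$ with $c=1/2,1/4,\dots$ partition the range of $Q$. For these $c$,
$$\sum_cc\,e^{-cn/(2k)}\le2\int_0^\infty e^{-yn/(2k)}dy=\frac{4k}n.$$
Thus $\mathbf E_0[\omega]\le(256k^2+1)/n$, and we apply (9).

**Part 3.** Put $\theta=2L$ and $\eta=1/(24L\sqrt\mu)$. For $c<L/n$ we have $10\theta^2\eta^2cm\le L$, so Lemma 8 gives $\Pr_0[\Lambda<1/e]\le e^{-L}$. Lemma 7 and the independence of bids and samples give
$$\mathbf E_0[\omega\,\mathbf 1_{E_c}]\le8ec/\eta+e^{-L}\Pr\nolimits_0[E_c].$$
Sum this over those $c\in\{1/2,1/4,\dots\}$ that are below $L/n$. These values add up to at most $2L/n$, and their events cover $Q\le L/n$. As $\Pr_0[Q>L/n]\le e^{-L}$, we obtain
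$$\mathbf E_0[\omega]\le384e\,\frac{\sqrt\mu\,L^2}n+2e^{-L}.$$
Finally $e^{-L}\le m/n^3\le\sqrt\mu/n$, and (9) completes the proof. ∎

*Proof of Theorem 1.* The lower bound is Theorem 2. For the upper bound, apply Theorem 3 to truthful auctions whose guarantees approach $\beta(n,m)$, which exceeds $1-1/n$. Part 1 gives $n+W=O(\max\{n,m^{1/3}\})$, and this settles $m>n^3$.

For $m\le n^3$, it gives $n+W=O(n)$. In the limit, $1-n\ell$ becomes $W/(n+W)$. Parts 2 and 3 therefore give $W=O(\Phi)$, where we use $\kappa>1/2$ to absorb the ceiling. ∎

**Corollary 1.** *As $n\to\infty$, the least $m$ with $\beta(n,m)\ge1-1/(2n)$ is $\Theta(n^3)$.*

*Proof.* By Lemma 6, $(22n)^3$ samples suffice. The required guarantee means $W\ge n$, whereas $\Phi(n,m)=o(n)$ whenever $m=o(n^3)$. ∎

We close with the claim about comparisons made in the introduction. It covers, for example, every auction that uses a sample of fixed or independently randomized rank as its reserve.

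**Proposition 1.** *If the probability that a truthful auction sells depends only on the relative order of the $N$ draws, then it guarantees at most $1-1/(n+1)$.*

*Proof.* The relative order is uniformly random, so $p=\mathbf E[\omega]$ is the same for every $F$. Suppose the auction guarantees $1-\ell$. Under the uniform distribution on $[1,1+\delta]$, it earns at most $(1-p)(1+\delta)$, while $\mathrm{OPT}\ge1$. Letting $\delta\to0$ gives $p\le\ell$. Under $F_0$, (1) gives $p\ge1-n\ell$. Hence $\ell\ge1/(n+1)$. ∎

**Remark 1.** The distributions used for Theorem 3 have infinite means, but that theorem and Theorem 1 remain true if guarantees are required only for regular distributions of bounded support. Appendix B gives the argument.

## A Missing Proofs from Section 3

*Proof of Lemma 2.* The density $f_X(y)$ is proportional to $y^{J-1}(1+y)^{-2J}$. By the weighted AM–GM inequality, $(1+\lambda y)/(1+y)\ge\lambda^{y/(1+y)}$. For $y\ge\tau$, it follows that
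$$\frac{\lambda f_X(\lambda y)}{f_X(y)}\le\lambda^{-J(y-1)/(y+1)}\le\lambda^{-b}.$$
Integrating over $y\ge\tau$ proves the second claim.

The density $h(t)$ of $\ln X$ is even and proportional to $\cosh(t/2)^{-2J}$. For $t\ge0$ we have $(\ln h)'(t)\ge-Jt/2$, so
$$h(t+w)\ge h(t)\exp\big(-J(w^2+2wt)/4\big).$$
Integrating over $t\ge0$ and applying Jensen's inequality,
$$S\ge\tfrac12\exp\big(-Jw^2/4-Jw\,\mathbf E|\ln X|/2\big).$$
The logarithm of a $\mathrm{Gamma}(J)$ variable has variance $\sum_{i\ge J}i^{-2}\le2/J$. Hence $\mathbf E|\ln X|\le2/\sqrt J$. The first claim follows from $w\sqrt J\le Jw^2/4+1$. ∎

*Proof of Lemma 6.* We first check that a reserve at quantile $r$ earns at least an $R(r)/R(q_*)$ fraction of $\mathrm{OPT}$. Let $h(q)=n(1-q)^{n-1}$. The revenue is $nR(0)+\int_0^r\varphi h$.

- If $r\ge q_*$, the loss is at most $h(q_*)(R(q_*)-R(r))$, while $\mathrm{OPT}\ge h(q_*)R(q_*)$.
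- If $r<q_*$, the loss is at most $h(r)(R(q_*)-R(r))$, while the revenue is at least $h(r)R(r)$.

Either pair of inequalities gives the claim.

Put $\delta=m^{-1/3}$ and $k_0=\lceil m^{2/3}\rceil$. Use the reserve $s_{\hat k}$, where $\hat k$ maximizes $ks_k$ over $k_0\le k\le m$. Represent the quantile of $s_k$ as $r_k=\Gamma_k/\Gamma_{m+1}$, with $r_{m+1}=1$, and let
$$D=\max_{k_0\le k\le m+1}|\Gamma_k/k-1|.$$
The sequence $\Gamma_k/k$ is a reverse martingale. Doob's $L^2$ inequality gives $\mathbf ED\le2/\sqrt{k_0}\le2\delta$.

Suppose $D<1/4$, and set $\rho=(1-D)/(1+D)\ge1-2D$. Since $R(r_k)=ks_k\cdot(\Gamma_k/k)/\Gamma_{m+1}$,
$$R(r_{\hat k})\ge\rho\max_{k_0\le k\le m}R(r_k).$$
If $q_*<r_{k_0}$, concavity gives $R(r_{k_0})\ge(1-r_{k_0})R(q_*)$. Otherwise $r_k\le q_*\le r_{k+1}$ for some $k_0\le k\le m$, and concavity gives
$$R(r_k)\ge\frac{r_k}{r_{k+1}}R(q_*)\ge\rho(1-\delta)R(q_*).$$
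In either case,
$$R(r_{\hat k})/R(q_*)\ge1-4D-\delta-r_{k_0}.$$
This inequality is trivial when $D\ge1/4$. Taking expectations and using $\mathbf Er_{k_0}=k_0/(m+1)\le2\delta$ proves the lemma. ∎

## B Missing Proofs from Section 4

*Proof of Lemma 8.* We have $\mathbf E_0g=1$ and $g\ge(1-\eta)^2$. Also
$$(1-\eta)^{-2\theta-4}\le(1-\eta)^{-6\theta}\le\frac1{1-6\theta\eta}\le2.$$
Taylor's theorem at $1$ therefore gives
$$g^{-\theta}\le1-\theta(g-1)+2\theta^2(g-1)^2.$$
The function $g$ equals $(1-\eta c)^{-1}$ outside an interval of length $c$. Inside that interval it differs from this constant by at most $2\eta/(1-\eta c)$. Hence $\operatorname{Var}_0g\le5c\eta^2$, and
$$\mathbf E_0[\Lambda^{-\theta}]\le(1+10\theta^2\eta^2c)^m\le\exp(10\theta^2\eta^2cm).$$
Markov's inequality completes the proof. ∎

*Proof of Remark 1.* The proof of Theorem 3 uses the guarantee only through the inequality
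$$nR(0)+\mathbf E_F\Big[\sum_ix_i\varphi(q_i)\Big]\ge(1-\ell)\,\mathrm{OPT}(F),\tag{10}$$
where $F$ is $F_0$ or one of its perturbations. We derive (10) from a guarantee on bounded distributions.

Each such $F$ has a decreasing density $f$ on $[0,\infty)$ and bounded virtual values. Let $F^H$ be $F$ conditioned on $[0,H]$. Its virtual value at $v$ exceeds that of $F$ by $(1-F(H))/f(v)$, which increases with $v$. So $F^H$ is regular.

Under $F^H$, this additional term contributes at most $nH(1-F(H))/F(H)$ to the right side of (1). That quantity tends to $nR(0)$ as $H\to\infty$. Since $F^H\to F$ in total variation, the limit superior of the auction's revenue is at most the left side of (10).

By monotone convergence, the revenue of second price with any fixed reserve under $F^H$ tends to its revenue under $F$. Thus $\liminf_H\mathrm{OPT}(F^H)\ge\mathrm{OPT}(F)$, and (10) follows. Theorem 2 applies to the smaller class as it stands, so Theorem 1 does too. ∎
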